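# Noisy Bearings Determine Large, Locally Rigid SE(2) Formations up to a Conformal Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigidity theory in $SE(2)$ says when exact body-frame bearings fix a formation up to translation, rotation and scale. We determine what survives when every bearing carries independent Gaussian noise of fixed, known variance and the team grows. The robots are assumed to span a known triangulated disc, embedded in the plane, with each triangle determined by a uniformly rigid patch of bounded size. At every noise level, one snapshot of the bearings determines the formation up to a conformal map, with an error that vanishes with the relative mesh size. For convex, well-proportioned teams, no estimator can consistently recover the conformal map itself. Far from the boundary there is no drift: on meshes with comparable edge lengths, attitudes can be estimated in a common frame to within a constant multiple of the noise, however many hops separate the robots. For large convex, well-proportioned teams, order $\log(1/\varepsilon)$ anchors are necessary and sufficient to localize the central region to relative accuracy $\varepsilon$. The estimator expands the solution of the Beltrami equation and removes its bias by adding imaginary noise to the data.

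## I. Introduction

Robots without satellite positioning or compasses must build a shared coordinate system from what they see of one another. A camera supplies the direction to a neighbor, but only relative to the body that carries it. Zelazo, Franchi and Robuffo Giordano [1] introduced rigidity in $SE(2)$ for this situation. For an infinitesimally rigid framework, exact bearings locally determine all poses up to the four trivial motions, and a gradient estimator recovers them from a good initial guess.

Real bearings are noisy, and a large team contains long chains of measurements. The question behind [1] is then whether a common frame and the unscaled positions can still be found. A rank condition does not answer it. Each robot adds three unknowns and only boundedly many measurements, so individual triangles are never known accurately. Their errors also enter the global shape nonlinearly, and need not average out.

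We show that the obstruction is conformal. A conformal map is nearly a similarity on each small patch, and in the plane its total effect on all the bearings stays bounded as the team grows. The main work is the converse: everything else about the large-scale shape can be recovered, even when single bearings are almost uninformative.

### Related Work and Contribution

The theory that followed [1] mainly concerns exact measurements [2]–[5]. For noisy data, Barooah and Hespanha [6] found the error laws for linear relative measurements, and Javanmard and Montanari [7] treated distances. Linearized error propagation in large triangulations is classical in geodesy [8]. Conformal maps are also known as soft modes of certain planar mechanisms [9].

The closest statistical result is that of Abbe et al. [10]. On the planar grid, noisy relative rotations give asymptotically no information about the relative rotation of distant nodes, at any positive noise level. Two reciprocal bearings give just such a measurement. We show that the full bearing data escape this obstruction, much as planar crystals retain orientational order [11].

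Our contributions concern the locally rigid networks of Definition III.2, with known Gaussian noise.

1. The formation is recoverable up to a conformal map. For convex, well-proportioned ("regular") frameworks, that map is not recoverable (Theorem III.3).
2. Directions and length ratios do not drift with distance. Apart from local noise, the error at distance $D$ is at most of order $D/R$, where $R$ is the distance to the boundary. For regular frameworks and fixed noise this order is sharp (Theorem IV.1 and Corollary IV.2).
3. In large regular frameworks, the best accuracy in the central region is exponential in the number of anchors. No fixed number gives consistency, although two suffice without noise (Theorem IV.3).

The bounds hold for the nonlinear problem and for worst-case positions. We know of no earlier result of this kind.

Several ingredients are borrowed. Holomorphic dependence of quasiconformal maps is due to Ahlfors and Bers [12]. Estimating a polynomial approximation without bias comes from [13], [14], and the use of imaginary noise from Stefanski [15]. Random Beltrami coefficients are known to homogenize [16], [17], but the limit depends on their law. This is why we do not simply substitute noisy triangles into the Beltrami equation.

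Section II reviews the complex analysis. Section III proves the main theorem, and Section IV treats common frames and anchors. Section V gives an example, and Section VI concludes.

### Preliminaries and Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D$ for the open unit disc. On the Riemann sphere, $\operatorname{diam}$ refers to the chordal metric
$$\operatorname{ch}(w,w')=\frac{2|w-w'|}{\sqrt{(1+|w|^2)(1+|w'|^2)}}.$$
Errors in angles and complex logarithms are measured modulo $2\pi$ and $2\pi i$, respectively.

An $SE(2)$ framework $\chi=(\mathcal G,p,\psi)$ consists of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, positions $p_v\in\mathbb C$ and attitudes $\psi_v\in\mathcal S^1$. The arc $(u,v)$ carries the bearing
$$\beta_{uv}=\arg(p_v-p_u)-\psi_u .$$
The framework is *infinitesimally rigid* if the Jacobian of its bearings has rank $3|\mathcal V|-4$ [1]. We observe
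$$y_{uv}=\beta_{uv}+\sigma N_{uv}\pmod{2\pi},$$
where the $N_{uv}$ are independent standard normal variables. The level $\sigma\in(0,\sigma_0]$ is known, and $\sigma_0$ is an arbitrary fixed number.

## II. Conformal and Quasiconformal Maps

We use three classical results.

**(Q1)** [12], [18, Ch. V]. Let $\nu$ be measurable with $\|\nu\|_\infty<1$. There is a unique quasiconformal homeomorphism $f$ of the sphere that fixes $0,1,\infty$ and satisfies $f_{\bar z}=\nu f_z$. If $\nu$ depends linearly on complex parameters, then $f(z)$ is holomorphic in them. Its derivative in the direction $\dot\nu$ is
$$-\frac1\pi\int\dot\nu(x)\,f_z(x)^2\,\Gamma\big(f(x),f(z)\big)\,dA(x),\qquad \Gamma(w,F)=\frac{F(F-1)}{w(w-1)(w-F)}.$$

**(Q2)** [19, Ch. II]. The $K$-quasiconformal homeomorphisms fixing $0,1,\infty$ form a compact family that is closed under taking inverses. They satisfy $\operatorname{ch}(f(z),f(z'))\le C_K\operatorname{ch}(z,z')^{1/K}$.

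**(Q3)** [20, Ch. 1]. Let $\Psi$ be holomorphic and injective on $\mathbb D$, and let $d(w)$ be the distance from $\Psi(w)$ to $\partial\Psi(\mathbb D)$. Then
$$|\Psi'(w)|\ge\tfrac18(1-|w|)|\Psi'(0)|,\qquad |\Psi(w)-\Psi(0)|\le\frac{|w|\,|\Psi'(0)|}{(1-|w|)^2},$$
$$\tfrac14(1-|w|^2)|\Psi'(w)|\le d(w)\le(1-|w|^2)|\Psi'(w)|.$$
The maps with $\Psi(0)=0$ and $\Psi'(0)=1$ form a compact family.

## III. Conformal Rigidity in $SE(2)$

We first define the networks. Let $\mathcal H$ be a directed graph with three ordered marked vertices. A *shape* on $\mathcal H$ is a framework with distinct positions, normalized by a trivial motion so that the first two marked vertices lie at $0$ and $1$.

**Definition III.1 (Patch type).** A *patch type* is a pair $(\mathcal H,\mathcal K)$, where $\mathcal K$ is a compact set of infinitesimally rigid shapes on $\mathcal H$. Different shapes in $\mathcal K$ must have different bearings, and the third marked vertex must always lie in the open upper half-plane.

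Fix a finite list of patch types, an integer $m$ and a number $\Lambda\ge1$.

**Definition III.2 (Locally rigid network).** A *network* consists of:

- a directed graph $\mathcal G$;
- a *mesh* $\mathcal T$, which is an oriented triangulation of a closed disc with vertices in $\mathcal V$, together with a chosen interior vertex $\iota$ and boundary vertex $\kappa$;
- for each face, a *patch*, which is a subgraph of $\mathcal G$ identified with a listed type so that the marked vertices are those of the face, in positive order.

Each arc may belong to at most $m$ patches. A framework on $\mathcal G$ is *admissible* if the shape of each patch lies in its set $\mathcal K$ and the piecewise affine extension of $p$ to $\mathcal T$ is injective.

The basic example is a *mutual mesh*, in which neighbors in $\mathcal T$ see each other and the patches are the faces. Take $\mathcal K$ to consist of all triangles with angles at least $\theta>0$, with arbitrary attitudes. Every positively oriented embedding with that angle bound is then admissible, so no approximate map of the team is assumed. In general, arcs need not be reciprocated. Compactness always bounds the mesh angles from below.

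For an admissible framework we use the following notation:

- $\Omega$ is the interior of the meshed polygon, and $h$ is the length of the longest mesh edge;
- $R$ is the distance from $p_\iota$ to $\partial\Omega$, and $U_D$ is the closed disc of radius $D$ about $p_\iota$;
- $\phi:\overline\Omega\to\overline{\mathbb D}$ is the Riemann map with $\phi(p_\iota)=0$ and $\phi(p_\kappa)=1$.

An admissible framework is *regular* if $\Omega$ is convex, all robots lie in $U_{\Lambda R}$, every arc lies in a patch, and every shape within distance $1/\Lambda$ of a patch's shape belongs to its set $\mathcal K$. Regularity is used only for lower bounds.

An injective holomorphic map $g$ sends $\chi$ to the framework $g\chi$ with positions $g(p_v)$ and attitudes $\psi_v+\arg g'(p_v)$.

An *estimator* is a possibly randomized function of $y$. It may depend on the network and on $\sigma$, but not on the framework. Constants $C,c,\gamma,K>0$ depend only on the list of patch types, on $m,\Lambda,\sigma_0$, and on the exponent $A$ below. In particular, they do not depend on the size of the team.

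**Theorem III.3.**

1. *Let $A>0$. Every network has an estimator $(\hat z_v)$, indexed by the mesh vertices, such that for every admissible framework*
$$\mathbb E\max_v|\hat z_v-\phi(p_v)|\le C\log^{-A}(e+R/h).$$
2. *Let $g$ be holomorphic and injective near $\overline{\mathbb D}$. There are $h_g,C_g>0$ with the following property. Let $\chi$ be regular, normalized so that $U_{\Lambda R}=\overline{\mathbb D}$, and let $h\le h_g$. Then $g\chi$ is admissible, and the two error probabilities of any test between $\chi$ and $g\chi$ sum to at least $\frac12e^{-C_g/\sigma^2}$.*

The proof of part 1 has three steps. We express $\phi(p_v)$ as a holomorphic function of the triangle shapes. We show that each triangle has little influence on this function. We then show that every such function can be estimated.

Glue equilateral triangles according to $\mathcal T$, and attach a mirror copy along the boundary. The result is a Riemann sphere with an anticonformal reflection. Uniformize it so that $\mathcal T$ is $\overline{\mathbb D}$, the reflection is $z\mapsto1/\bar z$, and $\iota,\kappa$ lie at $0,1$. Let $x_v$ be the location of the mesh vertex $v$, and let $\mathcal F$ be the set of faces of both copies. All of this depends only on the network.

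Put $\omega=e^{i\pi/3}$. For a face $T$ of $\mathcal T$, let $\zeta_T$ be its conformal chart onto the triangle $(0,1,\omega)$, respecting the marking. For its mirror image $T^*$, put $\zeta_{T^*}(z)=\overline{\zeta_T(1/\bar z)}$. Given $\mu\in\mathbb D^{\mathcal F}$, let $f^\mu$ be the map of (Q1) with
$$\nu=\mu_T\,\overline{\zeta_T'}/\zeta_T'\quad\text{on each }T\in\mathcal F .$$

If the third marked vertex of the patch of $T$ has normalized position $\tau_T$, define
$$\mu_T(\chi)=\frac{\omega-\tau_T}{\tau_T-\bar\omega},\qquad \mu_{T^*}(\chi)=\overline{\mu_T(\chi)}.$$
From now on, $f$ denotes $f^{\mu(\chi)}$.

**Proposition III.4.** *Let $\chi$ be admissible, and let $P:\overline{\mathbb D}\to\overline\Omega$ be the extension of $p$ that is affine in each chart. Then $f=\phi\circ P$ on $\overline{\mathbb D}$, so $f(x_v)=\phi(p_v)$.*

*Moreover, $\mu_T(\chi)=\Phi_T(\beta)$ for every $T\in\mathcal F$. Here $\Phi_T$ is a smooth function on the torus of bearings of the corresponding patch. It is taken from a fixed finite list, and $|\Phi_T|\le r_0$ for a constant $r_0<1$.*

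*Proof.* By uniqueness in (Q1), $f$ commutes with the reflection, so it preserves $\overline{\mathbb D}$. On $T$, the map $P$ is a similarity composed with $\zeta_T+\mu_T(\chi)\overline{\zeta_T}$. Thus $P$ and $f$ satisfy the same Beltrami equation there. The homeomorphism $f\circ P^{-1}$ is therefore holomorphic inside each triangle, and hence in $\Omega$ by Morera's theorem. Its normalization identifies it with $\phi$.

For each patch type, infinitesimal rigidity makes the bearing map an immersion at every shape in $\mathcal K$. This map is injective on the compact set $\mathcal K$, so it embeds a neighborhood of $\mathcal K$ in the torus. On a smaller neighborhood, $|\mu_T|\le r_0<1$. Multiply $\mu_T$ by a cutoff equal to one on $\mathcal K$, and extend it through a tubular neighborhood with a second cutoff. For mirror faces, take complex conjugates. ∎

For distinct $a,b\in\mathbb C$, define
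$$f^\mu_{ab}(z)=\frac{f^\mu(a+(b-a)z)-f^\mu(a)}{f^\mu(b)-f^\mu(a)},\qquad s_{ab}(\mu)=\max_{T\in\mathcal F}\operatorname{diam}\frac{f^\mu(T)-f^\mu(a)}{f^\mu(b)-f^\mu(a)}.$$
The map $f^\mu_{ab}$ fixes $0,1,\infty$, and $f^\mu_{01}=f^\mu$. We abbreviate $s_{ab}(\mu(\chi))$ to $s_{ab}$.

**Proposition III.5.** *Let $\chi$ be admissible, with $p_\iota=0$ and $R=1$.*

1. *$s_{01}\le C\sqrt h$.*
2. *Suppose $p_u\in U_{1/2}$, $a=x_u$, $b\ne a$ and $|b|\le3$. Then $s_{ab}\le C\sqrt{h/t}$, where $t=|f(b)-f(a)|$.*
3. *We have $\frac14\le|\phi'(0)|\le1$. For distinct $z,z'\in U_D$ with $D\le\frac12$,*
$$\left|\log\frac{\phi(z')-\phi(z)}{(z'-z)\phi'(0)}\right|\le CD .$$

*Proof.* Apply (Q3) to $\Psi=\phi^{-1}$. It gives $1\le|\Psi'(0)|\le4$. It also gives $|\Psi'(w)|\ge(1-|w|)/8$ and $|\Psi'(w)|\ge d(w)/(2(1-|w|))$. Multiplying these two bounds yields
$$|\phi'(z)|\le4\operatorname{dist}(z,\partial\Omega)^{-1/2}.$$

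1) Consider a mesh triangle with longest side $l\le h$. Its inradius is at least $cl$. On the segment from any of its points to its incenter, the point with parameter $s\in[0,1]$ is at distance at least $csl$ from $\partial\Omega$. The image of this segment under $\phi$ therefore has length at most $C\int_0^1 l(sl)^{-1/2}ds\le C\sqrt h$. Mirror faces obey the same bound because the reflection is a chordal isometry.

2) By (Q2), $t\le C$. Since $s_{ab}\le2$, we may assume that $h<t$ and that $h$ is below a small constant. The Schwarz lemma gives $|f(a)|\le\frac12$.

If $f(T)$ meets $\{|w|\le3/4\}$, then by part 1 it lies in $\{|w|\le7/8\}$. There $|\Psi'|\ge1/64$, so $f(T)$ has Euclidean diameter at most $64h$. After normalization its diameter is at most $Ch/t$.

Otherwise, $|w-f(a)|\ge c\sqrt{1+|w|^2}$ on $f(T)$. The chordal distance between the normalized images of $w,w'\in f(T)$ is then
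$$\frac{2t|w-w'|}{\sqrt{(t^2+|w-f(a)|^2)(t^2+|w'-f(a)|^2)}}\le Ct\operatorname{ch}(w,w')\le Ct\sqrt h .$$
Both bounds are at most $C\sqrt{h/t}$.

3) The logarithm extends holomorphically to $\mathbb D^2$ and vanishes at the origin. By the compactness in (Q3), applied to $\phi/\phi'(0)$ on $\mathbb D$, it is uniformly bounded for $|z|,|z'|\le3/4$. The Schwarz lemma gives the claim. ∎

Fix $r_0<r_1<r_2<1$. For a holomorphic function $F$ on $\mathbb D^{\mathcal F}$, measure the influence of the faces by
$$\delta_j(F)=\sup_{\|\mu\|_\infty\le r_2}\|\nabla F(\mu)\|_j,\qquad j=1,2 .$$
These numbers can be determined without knowing $\chi$.

**Proposition III.6.** *Let $|z|\le3$ and $F(\mu)=f^\mu_{ab}(z)$. Then $\delta_1(F)\le C$, and $\delta_2(F)\le Cs_{ab}^\gamma$ for every admissible $\chi$.*

*Proof.* Let $\|\mu\|_\infty\le r_2$. By (Q2), $|F(\mu)|\le C$. Let $T'$ be the normalized image of $T$ appearing in $s_{ab}(\mu)$. These images tile the sphere.

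Apply (Q1) to $f^\mu_{ab}$. The derivative of its Beltrami coefficient in $\mu_T$ has modulus one on the corresponding face and vanishes elsewhere. On that face its Jacobian is $(1-|\mu_T|^2)|\partial_zf^\mu_{ab}|^2$. A change of variables gives
$$|\partial F/\partial\mu_T|\le C\int_{T'}|\Gamma(w,F)|\,dA(w).$$

We have
$$\Gamma(w,F)=\frac1{w-F}-\frac F{w-1}+\frac{F-1}w,$$
and $|\Gamma|\le C|w|^{-3}$ for large $w$. Under $w=1/w'$, the measure $|w|^{-3}dA(w)$ becomes $|w'|^{-1}dA(w')$. The integral of $|\Gamma|$ over any set of chordal diameter $s$ is therefore at most $Cs$. It follows that
$$\|\nabla F\|_1\le C,\qquad \|\nabla F\|_2^2\le\|\nabla F\|_1\|\nabla F\|_\infty\le Cs_{ab}(\mu).$$

Finally, $f^\mu_{ab}\circ(f^{\mu(\chi)}_{ab})^{-1}$ is $K$-quasiconformal, fixes $0,1,\infty$, and maps one tiling to the other. By (Q2), $s_{ab}(\mu)\le Cs_{ab}^{1/K}$. ∎

The next proposition contains the estimator. Its bound does not involve the number of faces.

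**Proposition III.7.** *Let $F$ be nonconstant and holomorphic on $\mathbb D^{\mathcal F}$, with $\delta_1(F)\le C_0$. Put $L=\log(eC_0/\delta_2(F))\ge1$. There is an estimator $\hat F$ such that, for every $A>0$ and every admissible $\chi$,*
$$\|\hat F-F(\mu(\chi))\|_{L^2}\le C\sigma L^{-A}.$$
*Here $C$ also depends on $C_0$.*

*Proof.* Write $\delta=\delta_2(F)$. Enlarge $m$ so that each $\Phi_T$ involves at most $m$ bearings and each bearing enters at most $m$ of the $\Phi_T$.

*Construction.* Let $\Phi^{(q)}_T$ be the Fourier partial sum of $\Phi_T$ with all frequencies in $[-q,q]$. By smoothness, its first derivatives are bounded uniformly in $q$, and
$$\sup|\Phi_T^{(q)}-\Phi_T|\le C_aq^{-a}\quad\text{for every }a>0 .$$
Hence $|\Phi_T^{(q)}|\le r_1$ once $q$ is at least a constant $q_0\ge1$. Assume $q\ge q_0$ for now.

Let $F^{[q]}$ be the Taylor polynomial of $F$ at $0$ of degree $q$, and set
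$$Q=F^{[q]}\circ\Phi^{(q)} .$$
Give $e^{i\alpha\cdot\beta}$ the degree $\|\alpha\|_1$. Then $Q$ is a trigonometric polynomial of degree at most $d=mq^2$, and it extends to an entire function. With a fresh standard normal vector $N'$, define
$$\hat F=Q(y+i\sigma N').$$

*Approximation.* For $\|\mu\|_\infty\le r_1$, apply Cauchy's estimates on $|t|\le r_2/r_1$ to $F(t\mu)-F(0)$ and to $\nabla F(t\mu)$. They give
$$|F^{[q]}(\mu)-F(\mu)|\le C(r_1/r_2)^q,\qquad \|\nabla F^{[q]}(\mu)\|_2\le C\delta .$$
The Jacobian of $\Phi^{(q)}$ has bounded entries, with at most $m$ nonzero entries in each row and column. Its operator norm is therefore bounded. Using also $\delta_1(F)\le C_0$, we obtain for all real $\beta$
$$|Q(\beta)-F(\Phi(\beta))|\le C_aq^{-a},\qquad \|\nabla Q(\beta)\|_2\le C\delta. \tag{1}$$

*Higher derivatives.* Let $V$ be a trigonometric polynomial of degree at most $d$ with values in a Hilbert space. For a vector $\epsilon$ of signs, $t\mapsto V(\beta+t\epsilon)$ has degree at most $d$. Bernstein's inequality, applied to its scalar components in every unit direction, bounds the norm of its derivative by $d\sup\|V\|$. Squaring and averaging over $\epsilon$ gives
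$$\sum_{e\in\mathcal E}\|\partial_eV(\beta)\|^2\le d^2\sup\|V\|^2 .$$
Apply this repeatedly, starting from $V=\nabla Q$. In the Euclidean norm on tensors,
$$\|\nabla^jQ(\beta)\|\le Cd^{\,j-1}\delta\qquad(j\ge1). \tag{2}$$

*Mean and variance.* By periodicity, $\hat F=Q(\beta+Z)$ with $Z=\sigma(N+iN')$. The monomials $Z^\alpha$ are orthogonal in $L^2$, and $\mathbb E|Z^\alpha|^2=\alpha!\,(2\sigma^2)^{|\alpha|}$. Since $Q$ is a finite sum of exponentials, its Taylor series about $\beta$ converges in $L^2$. Thus $\mathbb E\hat F=Q(\beta)$, and by (2)
$$\mathbb E|\hat F-Q(\beta)|^2=\sum_{j\ge1}\frac{(2\sigma^2)^j}{j!}\|\nabla^jQ(\beta)\|^2\le C\sigma^2\delta^2e^{2\sigma^2d^2}. \tag{3}$$

*Choice of degree.* Take $q=\lfloor(L/(2m^2\sigma^2))^{1/4}\rfloor$, so that $\sigma^2d^2\le L/2$. If $q\ge q_0$, then (1) and (3) bound the error by
$$C\sigma e^{-L/2}+C_a(\sigma^2/L)^{a/4}.$$
With $a=4\max(A,1)$, this is at most $C\sigma L^{-A}$.

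If $q<q_0$, then $\sigma^2\ge cL$, so $\sigma\ge c$ and $L\le C$. In this case use $\hat F=F(0)$, whose error is at most $C_0$. ∎

The lower bounds rest on the following estimate.

**Proposition III.8.** *Let $\chi$ be regular with $U_{\Lambda R}=\overline{\mathbb D}$. Let $g$ be holomorphic and injective near $\overline{\mathbb D}$, with $|g''/g'|\le M$ on $\overline{\mathbb D}$. Then the Kullback–Leibler divergence between the laws of $y$ under $\chi$ and $g\chi$ is at most $CM^2/\sigma^2$.*

*The framework $g\chi$ is admissible if $\sup_{\overline{\mathbb D}}|g'-1|$ is below a small constant, or if $h$ is below a constant depending on $g$.*

*Proof.* Let $l_{uv}=|p_v-p_u|$. The bearing on $(u,v)$ changes by the argument of
$$\int_0^1\frac{g'(p_u+s(p_v-p_u))}{g'(p_u)}\,ds .$$
The argument of the integrand is at most $Ml_{uv}$ in modulus. If $Ml_{uv}<\pi/2$, the same holds for the integral, by convexity of the sector. In every case the change, taken in $[-\pi,\pi]$, is at most $2Ml_{uv}$ in modulus.

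Reduction modulo $2\pi$ cannot increase divergence, so the divergence is at most $2M^2\sigma^{-2}\sum l_{uv}^2$. By compactness, the squared arc lengths in a patch sum to at most $C$ times the area of its face. Hence $\sum l_{uv}^2\le C\operatorname{area}(\Omega)\le C$.

Suppose $|g'-1|\le\epsilon$. Every difference $p_v-p_u$ is then multiplied by a number within $\epsilon$ of $1$, and the attitudes change by $O(\epsilon)$. Patch shapes therefore change by $O(\epsilon)$. The piecewise affine interpolant of $g$ has derivative within $O(\epsilon)$ of the identity, because the mesh angles are bounded below. For small $\epsilon$ it is injective on the convex set $\overline\Omega$.

For general $g$, each patch has diameter $O(h)$. Divide $g$ by the value of $g'$ at one vertex of the patch, and apply the same estimates with $\epsilon=C_gh$. Shapes change by $O(C_gh)$, and the interpolant differs from $g$ by a map with Lipschitz constant $O(C_gh)$ on $\overline\Omega$. Since $g$ is bi-Lipschitz on $\overline{\mathbb D}$, the interpolant is injective for small $h$. ∎

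*Proof of Theorem III.3.* For $x\in\overline{\mathbb D}$, let $F_x(\mu)=f^\mu(x)$, and put $\delta_*=\sup_x\delta_2(F_x)$. Propositions III.5 and III.6 give $\delta_1(F_x)\le C_0$ and $\delta_*\le C(h/R)^{\gamma/2}$. The number $L_*=\log(eC_0/\delta_*)\ge1$ depends only on the network, and it satisfies
$$L_*\ge c\log(e+R/h).$$

Cover $\overline{\mathbb D}$ by at most $CL_*^{2KA}$ discs of radius $L_*^{-KA}$, with centers in $\overline{\mathbb D}$. Estimate $F_x$ at each center by Proposition III.7, using its exact value if it is constant. Let $\hat z_v$ be the estimate at the center $x$ of a disc containing $x_v$.

By (Q2), $|f(x)-f(x_v)|\le CL_*^{-A}$. Use the exponent $A+2KA$ in Proposition III.7. The expected errors at all the centers then sum to at most $CL_*^{-A}$. Since $f(x_v)=\phi(p_v)$, this proves part 1.

The error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence [21, Ch. 2]. Part 2 therefore follows from Proposition III.8. ∎

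## IV. Estimation of Relative Positions and Attitudes

On regions much smaller than $R$, the map $\phi$ is nearly a similarity. To turn this into a common frame, we must compare a short baseline with a very long one without accumulating error over the scales between them.

**Theorem IV.1.**

1. *Let $A>0$. For each ordered pair of distinct mesh vertices there is an estimator $\hat\lambda_{uv}$ with the following property. If $\chi$ is admissible, $p_u,p_v\in U_D$ with $D\le R/2$, and $\ell=|p_v-p_u|\ge h/\Lambda$, then*
$$\big\|\hat\lambda_{uv}-\log(p_v-p_u)-\log\phi'(p_\iota)\big\|_{L^2}\le C\left(\frac{\sigma}{\log^A(e+\ell/h)}+\frac DR\right).$$
2. *Let $\chi$ be regular, and take two segments between robots whose midpoints are at distance $D$. There is an admissible $\chi'$ such that every estimator of the angle between the segments errs by at least $c\sigma D/R$, with probability at least $1/4$, under $\chi$ or under $\chi'$. The same holds for the logarithm of their length ratio.*

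The term $\log\phi'(p_\iota)$ is the same for all pairs. It represents one common rotation and one common scale, and it cancels when two baselines are compared.

*Proof.* 1) Put $a=x_u$ and $b_j=a+2^j(x_v-a)$. Let $J\ge0$ be the least index with $|b_J-a|\ge1$. Then $|b_j|\le3$ for $j\le J$. On the simply connected set $\mathbb D^{\mathcal F}$, choose holomorphic branches
$$F_j(\mu)=\log f^\mu_{a\,b_{j+1}}(1/2)\quad(0\le j<J),\qquad F_J(\mu)=\log\big(f^\mu(b_J)-f^\mu(a)\big).$$
Their sum telescopes, and Proposition III.4 gives
$$\sum_{j=0}^JF_j(\mu(\chi))=\log\big(\phi(p_v)-\phi(p_u)\big)\pmod{2\pi i}.$$
Let $\hat\lambda_{uv}=\sum_j\hat F_j$, using Proposition III.7 for each term. This construction does not depend on $\chi$.

For the analysis, normalize $p_\iota=0$ and $R=1$, and put $t_j=|f(b_j)-f(a)|$. Proposition III.5(3) gives $t_0\ge c\ell$. By (Q2), $t_j\le C$ and
$$t_0/t_j=|f^{\mu(\chi)}_{a\,b_j}(2^{-j})|\le C2^{-j/K}.$$
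Hence $t_j\ge c\ell2^{j/K}$.

By (Q2) again, the quantities under the logarithms are bounded away from zero for $\|\mu\|_\infty\le r_2$. Proposition III.6 thus gives $\delta_1(F_j)\le C_0$. Combine it with Proposition III.5(2) for $j<J$, and with Proposition III.5(1) for $j=J$. In both cases,
$$\delta_2(F_j)\le C\big(2^{-j/K}h/\ell\big)^{\gamma/2}.$$
Since $\ell/h\ge1/\Lambda$, the parameter $L_j\ge1$ of Proposition III.7 satisfies
$$L_j\ge c\big(j+\log(e+\ell/h)\big).$$
Apply that proposition with exponent $A+1$. Minkowski's inequality, which needs no independence, gives
$$\big\|\hat\lambda_{uv}-\log(\phi(p_v)-\phi(p_u))\big\|_{L^2}\le C\sigma\sum_{j\ge0}\big(j+\log(e+\ell/h)\big)^{-A-1}\le\frac{C\sigma}{\log^A(e+\ell/h)}.$$
Proposition III.5(3) completes the proof of part 1.

2) Normalize $U_{\Lambda R}=\overline{\mathbb D}$. Take $g(z)=z+\epsilon z^2$, where $\epsilon\in\mathbb C$ and $|\epsilon|=c\sigma$. For small $c$, Proposition III.8 shows that $\chi'=g\chi$ is admissible and that the divergence is at most $1/2$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of the two frameworks.

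A segment with midpoint $w$ has its vector multiplied by $1+2\epsilon w$. If the two midpoints are $w_1,w_2$, the logarithm of the ratio of the vectors changes by
$$2\epsilon(w_1-w_2)\big(1+O(|\epsilon|)\big).$$
Choose the phase of $\epsilon$ so that $\epsilon(w_1-w_2)$ is imaginary, for the angle, or real, for the length ratio. The quantity in question then changes by at least $|\epsilon|D$. An estimate within less than half this amount would identify the framework. ∎

**Corollary IV.2 (Common frame).** *Suppose that the pair in Theorem IV.1(1) is an arc $(u,v)\in\mathcal E$. Then $\hat\psi_u=\operatorname{Im}\hat\lambda_{uv}-y_{uv}$ satisfies*
$$\|\hat\psi_u-\psi_u-\arg\phi'(p_\iota)\|_{L^2}\le C(\sigma+D/R).$$

*Proof.* Use $\psi_u=\arg(p_v-p_u)-\beta_{uv}$ and $\|y_{uv}-\beta_{uv}\|_{L^2}\le\sigma$. ∎

The number of hops $D/h$ does not appear in this bound. If $D\le\sigma R$, the error has the order of the noise in a single bearing.

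The conformal ambiguity can be reduced by *anchors*, which are mesh vertices whose positions are given to the estimator.

**Theorem IV.3.** *Fix a number $k\ge1$ of anchors.*

1. *Suppose that the anchors lie in $U_{R/10}$ and are pairwise at least $R/(100k)$ apart. There is an estimator such that, over the mesh vertices,*
$$\max_{p_v\in U_{R/10}}|\hat p_v-p_v|\le11\cdot2^{-k}R$$
*with probability tending to one as $h/R\to0$, uniformly over networks and admissible frameworks.*
2. *Let $\chi$ be regular, with $h/R$ small enough in terms of $k$. For any choice of anchors there are an admissible $\chi'$ with the same anchor positions and a mesh vertex $v$ with $p_v\in U_{R/10}$ such that the following holds. Every estimator of the position of $v$ errs by at least $\sigma c^kR$, with probability at least $1/4$, under $\chi$ or under $\chi'$.*

*Proof.* Denote the anchors by $a_1,\dots,a_k$.

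1) Let $\hat\Pi$ be the polynomial of degree less than $k$ that takes the value $p_{a_j}$ at $\hat z_{a_j}$, with an arbitrary choice if two nodes coincide. Put $\hat p_v=\hat\Pi(\hat z_v)$. This rule commutes with similarities, so we may assume $p_\iota=0$ and $R=1$.

The true nodes $w_j=\phi(p_{a_j})$ satisfy $|w_j|\le1/10$ by the Schwarz lemma. They are at least $c/k$ apart by Proposition III.5(3). Let $\Pi$ interpolate $\Psi=\phi^{-1}$ at these nodes. By (Q3), $|\Psi|\le8$ on $|\zeta|=1/2$. For $|w|\le1/10$, Hermite's remainder formula gives
$$|\Psi(w)-\Pi(w)|=\left|\frac1{2\pi i}\oint_{|\zeta|=1/2}\frac{\Psi(\zeta)}{\zeta-w}\prod_{j=1}^k\frac{w-w_j}{\zeta-w_j}\,d\zeta\right|\le10\cdot2^{-k}.$$
For fixed $k$, interpolation of bounded values at separated nodes is uniformly continuous in the nodes and the evaluation point. By Theorem III.3, $\max|\hat\Pi(\hat z_v)-\Pi(\phi(p_v))|$ therefore tends to zero in probability.

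2) Normalize $U_{\Lambda R}=\overline{\mathbb D}$, so that $R=1/\Lambda$. With $\epsilon=c\sigma$, put
$$g(z)=z+\frac{\epsilon}{k^2}\prod_{j=1}^k\frac{z-p_{a_j}}2 .$$
This map fixes the anchors, and $|g'-1|\le\epsilon/2$ and $|g''|\le\epsilon/4$ on $\overline{\mathbb D}$. For small $c$, the framework $\chi'=g\chi$ is admissible and the divergence is at most $1/2$.

A monic polynomial of degree $k$ has modulus at least $(R/20)^k$ somewhere on the circle $|z|=R/20$. At such a point, $|g(z)-z|\ge\epsilon k^{-2}(R/40)^k$. Some mesh vertex lies within $h$ of this point. For small $h$, that vertex belongs to $U_{R/10}$ and is displaced by at least half as much. Conclude as in Theorem IV.1(2). ∎

## V. Example

Consider regular frameworks on mutual meshes with $n$ robots and all edge lengths in $[1/\Lambda,1]$. Then $R$ is of order $\sqrt n$. Fix the noise level and let $n$ grow.

- All conformal coordinates $\phi(p_v)$ are recovered, with error $O(\log^{-A}n)$ for every $A$.
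- The shape of a triangle of robots near $\iota$ with sides of order $n^{1/4}$ is estimated consistently. No consistent estimate exists when the sides are of order $\sqrt n$. Longer baselines eventually make the problem harder.
- If $\sigma\le1/4$, each robot within distance $\sigma R$ of $\iota$ has its attitude estimated in one common frame with root mean square error $O(\sigma)$. These robots form a fixed fraction of the team.
- Two anchors leave an error of order at least $\sigma R$. Relative accuracy $\varepsilon$ in $U_{R/10}$ requires, and is achieved by, order $\log(1/\varepsilon)$ anchors as $\varepsilon\to0$, provided $n$ is large enough in terms of $\varepsilon$.

## VI. Conclusion

For locally rigid meshed networks with known Gaussian noise, we identified the large-scale information carried by body-frame bearings. They determine the formation up to a conformal map, and for regular frameworks they cannot determine that map consistently. This yields a common frame without drift far from the boundary, and an exponential law for the value of anchors.

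The results are information-theoretic. The estimator is centralized and uses the mesh and the noise level. Its guaranteed rate is logarithmic, so very large teams may be needed when the noise is high. We make no claim about the gradient estimator of [1] under noise. The upper and lower bounds in Theorem IV.1 agree in their dependence on $D/R$, but differ by a factor of $\sigma$ in that term. Closing this gap, finding a distributed implementation, and treating $SE(3)$ remain open.
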